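\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{prelim}[lemma]{Preliminaries}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\dist}{dist}

\title{Where does CTC put its peaks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CTC training tends to give one frame to each label and all other frames to blank.
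Existing theory explains why blank wins, but not which frames the labels keep.
We answer this question for a softmax layer on nonnegatively correlated features,
trained by gradient flow from uniform initialization at a high frame rate.
For every target sequence, training first solves a one-class support vector problem on the input frames,
and the peaks are distributed like sorted independent draws from its dual solution.
This choice of frames does not depend on the labels.
It lasts at least for a time polynomial in the frame rate.
On an example we find the exact exponent, which can be any positive number.
For a single label, the choice lasts forever.
With one-hot inputs that label converges to the rarest input,
so a word which is longer than the surrounding silence is emitted only during the silence.
\end{abstract}

\section{Introduction}

A model trained with connectionist temporal classification (CTC) \cite{graves}
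usually aligns each label to very few frames.
Zeyer, Schl\"uter and Ney \cite{zeyer} traced this peaky behavior to the dominance of blank in the label topology.
On an example with one label and two input vectors,
they showed that gradient descent drives a feed-forward neural network (FFNN) into it.
Their notion of peaky behavior concerns the \emph{number} of non-blank frames.
We ask for the \emph{position} of these frames.
The position is what a forced alignment reports,
and it decides from which inputs the labels are learned.

One might expect each peak to lie somewhere in the sound of its label.
We show that a different rule holds for the same FFNN when the frame rate $n$ is large.
While the model learns to output blank, it is in effect trained on a classification task with one class.
It approaches the maximum-margin solution of this task,
and the remaining non-blank probability collects on the support vectors.
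The labels are then aligned to these frames, whatever the frames contain.

Theorem~\ref{thm:first} gives the limit law of the peaks at the end of this phase, for arbitrary target sequences.
Theorem~\ref{thm:poly} shows that the peaks stay on the support vectors for a training time $n^\delta$,
and Theorem~\ref{thm:escape} shows that they can leave after polynomial time when there are two labels.
With one label they never leave (Theorem~\ref{thm:forever}),
and for one-hot inputs we determine which support vector finally wins (Theorem~\ref{thm:rare}).

As in \cite{zeyer}, we consider one training sample, and peaks are a property of alignments.
The framewise output of the FFNN is dominated by blank in all these statements.
We study gradient descent in its continuous-time form.

\section{Related Work}

The closest work is \cite{zeyer}, from which we take the model, the initialization,
and the construction of inputs by repeating frames.
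That CTC training begins by predicting blank everywhere is a familiar observation \cite{graves,bluche}.
Li and Wang \cite{li} call this the suppression phase and study it by simulation.

Peak positions have been studied experimentally.
They differ between models \cite{kurata}
and tend to lie near acoustic landmarks \cite{niu,he}.
Label priors are used to obtain better timings \cite{chen,huang}.
For partial labels without a time axis, a winner-take-all theorem is proved in \cite{zombori}.
We know of no earlier theorem which derives the positions of CTC peaks from the geometry of the input.

The one-class support vector machine is due to Sch\"olkopf et al.\ \cite{scholkopf}.
Soudry et al.\ \cite{soudry} and Ji and Telgarsky \cite{ji} proved that logistic regression on separable data
converges in direction to the maximum-margin solution.
Our Lemma~\ref{lem:blankflow} is a version of their result.
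Their loss is convex and has fixed targets.
The CTC loss is not convex, and the all-blank sequence is not even a valid alignment,
so our work lies in showing that their solution appears and in finding how long it lasts.
For the latter we adapt the gradient inequality of Bochnak and {\L}ojasiewicz \cite{bochnak}.
Bounding the length of gradient trajectories by o-minimal geometry is an idea of Kurdyka \cite{kurdyka}.

\section{Definition of Support Frames}

\begin{prelim}
Let $S=V\cup\{\B\}$ be a finite label set with blank $\B\notin V$, and let $y_1^N\in V^N$, $N\ge1$, be the target.
A \emph{run} of $s_1^T\in S^T$ is a maximal interval carrying one non-blank label.
We call $s_1^T$ an \emph{alignment} if its runs spell $y_1^N$.
It is \emph{peaky} if each run is a single frame, and these $N$ frames are its \emph{peaks}.
The CTC loss is
\[ L=-\log\sum_{s_1^T:y_1^N}\prod_t p_t(s_t). \]
Normalizing the summands gives a distribution $q$ on alignments, with marginals $q_t$.
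Its maximizers are the \emph{Viterbi alignments}.
\end{prelim}

\begin{mydef}[Input]
Fix a finite base sequence of nonzero vectors in $\R^D$.
Its distinct vectors are $\xi_1,\dots,\xi_M$, and $\xi_i$ occurs $d_i$ times. We assume
\[ \ip{\xi_i}{\xi_k}\ge0\quad\text{for all } i,k, \]
as holds for one-hot, ReLU or sigmoid features.
The input $x_1^T$ at \emph{frame rate} $n$ replaces each entry of the base sequence by a \emph{block} of $n$ copies.
Thus $T=n\sum_i d_i$.
\end{mydef}

\begin{mydef}[FFNN]
Let $p_t=\softmax(x_tW)$, where $W$ has columns $W_s\in\R^D$, $s\in S$.
Training is the gradient flow in time $\tau$,
\begin{equation}\label{eq:flow}
W(0)=0,\qquad \dot W_s=-\nabla_{W_s}L=\sum_t\bigl(q_t(s)-p_t(s)\bigr)x_t .
\end{equation}
\end{mydef}

Throughout, $n$ is sufficiently large.
Positive constants $c,C$ and those in $O(\cdot)$ may depend on $S$, the target and the base sequence,
but not on $n$ or $\tau$.

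\begin{remark}
The columns of $W(\tau)$ sum to zero, so $W$ is determined by $v_j:=W_\B-W_j$, $j\in V$.
Define the \emph{margins}, \emph{odds} and \emph{rates}
\[ h_{ij}:=\ip{v_j}{\xi_i},\qquad
\omega_{ij}:=e^{-h_{ij}}=\frac{p(j|\xi_i)}{p(\B|\xi_i)},\qquad
\lambda_{ij}:=n\,\omega_{ij}. \]
The \emph{weight} of an alignment is the product of the odds of its non-blank frames.
If $Z$ is the total weight, then
\[ L=L_\B-\log Z,\qquad L_\B:=-\sum_t\log p_t(\B), \]
and $L_\B$ is convex in $W$.
Put $Q_{ij}:=\sum_{t:x_t=\xi_i}q_t(j)$ and $R_{ij}:=Q_{ij}-nd_i\,p(j|\xi_i)$. Then
\begin{equation}\label{eq:grad}
\frac{\partial\log Z}{\partial h_{ij}}=-Q_{ij},\qquad
\frac{\partial L}{\partial h_{ij}}=R_{ij},\qquad
\dot v_j=-\sum_i\Bigl(R_{ij}+\sum_{j'\in V}R_{ij'}\Bigr)\xi_i .
\end{equation}
\end{remark}

\begin{mydef}[Support frames]
Let $w^*$ solve the one-class support vector problem
\[ \min\|w\|\quad\text{subject to}\quad\ip{w}{\xi_i}\ge1\ \text{ for all } i. \]
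A large multiple of $\sum_k\xi_k$ is feasible.
Let $F:=\{i:\ip{w^*}{\xi_i}=1\}$.
Frames and blocks carrying some $\xi_i$ with $i\in F$ are \emph{support frames} and \emph{support blocks}.
A \emph{support alignment} is a peaky alignment whose peaks are all support frames.
Let
\[ \gamma:=\min_{i\notin F}\ip{w^*}{\xi_i}-1>0,\qquad \kappa:=\min(1,\gamma), \]
with $\gamma:=1$ if $F$ contains all indices.
\end{mydef}

We always assume the usual non-degeneracy condition:
$w^*=\sum_{i\in F}\beta_i\xi_i$ for some coefficients which are all positive.
It fails only for a null set of feature vectors \cite{soudry}, and it holds in every example below.

\begin{mydef}[Dual distribution]
The function $\sum_{i\in F}\bigl(d_ie^{-\ip{w}{\xi_i}}+\beta_i\ip{w}{\xi_i}\bigr)$
is strictly convex and coercive on the span of $\{\xi_i:i\in F\}$.
Let $\tilde w$ be its minimizer there.
Put $\alpha_i:=d_ie^{-\ip{\tilde w}{\xi_i}}$ for $i\in F$, and $\alpha_i:=0$ otherwise.
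Stationarity gives $\sum_i\alpha_i\xi_i=w^*$, hence $\sum_i\alpha_i=\|w^*\|^2$.
The \emph{dual distribution} on frames is
\[ \nu(t):=\frac{\alpha_i}{nd_i\|w^*\|^2}\qquad\text{for } x_t=\xi_i . \]
\end{mydef}

If the support vectors are linearly independent, then $\alpha_i=\beta_i$ on $F$.
The total mass which $\nu$ gives to each input vector then does not depend on the durations $d_i$.

\begin{example}[One-hot input]\label{ex:onehot}
If the $\xi_i$ are standard unit vectors, then $w^*=\sum_i\xi_i$ and all $\alpha_i=1$.
In the ``ping'' example of \cite{zeyer}, the four input vectors cover $40\%$, $10\%$, $30\%$ and $20\%$ of the frames,
and $\nu$ gives mass $1/4$ to each.
\end{example}

\begin{example}[Quiet silence]\label{ex:quiet}
Suppose that $\ip{\xi_1}{\xi_i}>\|\xi_1\|^2$ for all $i\ne1$.
This happens when the features are positive and $\xi_1$ is a sufficiently quiet silence.
Then $w^*=\xi_1/\|\xi_1\|^2$, and the support frames are exactly the silence frames.
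\end{example}

\section{Convergence to the Support Frames}

We compare CTC training with training on $L_\B$, which asks for blank in every frame.
By \eqref{eq:grad}, the difference of the two gradients is controlled by the expected number of non-blank frames.

\begin{lemma}\label{lem:short}
Let all odds be at most $\omega<1$, and fix admissible first frames for the $N$ runs.
The total weight of the alignments with these first frames
lies between $1$ and $(1-\omega)^{-N}$ times the weight of the peaky one among them.
Given the first frames, each run has expected length at most $1/(1-\omega)$ under $q$.
\end{lemma}
\begin{proof}
Each run length ranges from $1$ to a bound determined by the first frames, independently of the other lengths.
Extending a run by one frame multiplies the weight by at most $\omega$.
Both claims follow by comparison with a geometric distribution.
\end{proof}

At initialization all odds are $1$, and this lemma does not apply.
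There we need the dominance of blank from \cite{zeyer}, in a form which holds in each block and for non-uniform models.

\begin{lemma}\label{lem:dom}
There is $c_0>0$ such that, whenever all odds are at most $1$,
\[ \sum_{t\in I}\bigl(q_t(\B)-q_t(j)\bigr)\ge c_0n\qquad\text{for every block $I$ and every } j\in V. \]
\end{lemma}
\begin{proof}
Fix $j$. Mark frames independently, a frame carrying $\xi_i$ with probability $1-\omega_{ij}$.
The product of the odds of the $j$-frames of an alignment is the probability that none of them is marked.
So $q$ is the marginal of a distribution on pairs of a marking and an alignment without marked $j$-frames.
The weight of a pair is the probability of the marking times the odds of the frames with labels outside $\{\B,j\}$.

Condition on the marking, and on the positions and values of all labels outside $\{\B,j\}$.
Call a maximal interval of unmarked frames without such labels a \emph{cell}.
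Condition also on the number of $j$-runs in each cell.
These data determine the spelled sequence.
Hence in a cell of length $\ell$ with $r$ runs, the conditional law is uniform on the words in $\{\B,j\}^\ell$ with $r$ runs.

Such a word is given by its run boundaries, a subset of size $2r$ of the $\ell+1$ gaps.
Its $k$-th frame is blank exactly if an even number of the first $k$ gaps are chosen.
If we draw the gaps with replacement, a collision has probability at most $2r^2/(\ell+1)$.
Thus at the $k$-th frame the conditional probabilities satisfy
\[ P(\B)-P(j)\ge\Bigl(1-\frac{2k}{\ell+1}\Bigr)^{2r}-\frac{4r^2}{\ell+1}. \]
The subtracted terms sum to at most $4N^2$ over all frames.
The first term is nonnegative, and it is at least $(\eps n/T)^{2N}$ at distance $\eps n$ or more from the center of the cell.
At most $N$ cells have $r>0$.
Outside these cells, every frame with a label in $\{\B,j\}$ is blank.

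Write $A_s:=\sum_{t\in I}q_t(s)$. Averaging over the conditioning gives, for $0<\eps<1$,
\[ A_\B-A_j\ge-4N^2,\qquad
A_\B-A_j\ge(\eps n/T)^{2N}\bigl(A_\B-N(2\eps n+1)\bigr)-4N^2 . \]
The first inequality holds for all $j$, so $A_\B\ge n/|S|-4N^2$.
Insert this into the second with $\eps=1/(4N|S|)$, and recall that $n/T$ is constant.
\end{proof}

Let $\bar W$ be the gradient flow of $L_\B$ from $0$.
By symmetry and \eqref{eq:grad} with $Q=0$, all its vectors $v_j$ equal $u(|S|n\tau)$, where
\[ u(0)=0,\qquad u'=G(u):=\sum_i\frac{d_i\,\xi_i}{e^{\ip{u}{\xi_i}}+|V|}. \]
The function $u$ does not depend on $n$, and every $\ip{u}{\xi_i}$ is strictly increasing.

\begin{lemma}[cf.\ \cite{soudry}]\label{lem:blankflow}
Write $u(\sigma)=w^*\log\sigma+\tilde w+r(\sigma)$.
Then $r$ is bounded on $[1,\infty)$, and $\ip{r(\sigma)}{\xi_i}\to0$ for $i\in F$ as $\sigma\to\infty$.
\end{lemma}
\begin{proof}
For $u_0:=w^*\log\sigma+\tilde w$, the identity $\sum_i\alpha_i\xi_i=w^*$ gives
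$G(u_0)=u_0'+O(\sigma^{-1-\kappa})$. Hence
\[ \tfrac12(\|r\|^2)'=\ip{r}{G(u_0+r)-G(u_0)}+O(\|r\|\sigma^{-1-\kappa}). \]
Each index $i$ contributes a nonpositive term to the inner product, so $r$ is bounded.
The term of $i\in F$ is then at most $-c\ip{r}{\xi_i}^2/\sigma$, and $r'=O(1/\sigma)$.
As a function of $\log\sigma$, $\ip{r}{\xi_i}$ is therefore square integrable and Lipschitz, so it tends to zero.
\end{proof}

\begin{theorem}\label{thm:first}
For every target sequence, CTC training satisfies
\begin{equation}\label{eq:dir}
v_j(\tau)=w^*\log(n\tau)+O(1)\qquad\text{for all } j\in V,\ 1/n\le\tau\le1 .
\end{equation}
If $\tau=\tau_n\le1$ and $n\tau\to\infty$, then
\begin{equation}\label{eq:rates}
|S|\,\tau\,d_i\lambda_{ij}(\tau)=\alpha_ie^{O(\tau)}+o(1).
\end{equation}
If also $\tau\to0$, then an alignment drawn from $q$ is peaky with probability $1-o(1)$.
The law of its peaks is within total variation distance $o(1)$
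of the law of $N$ independent draws from $\nu$, sorted in time.
\end{theorem}
\begin{proof}
Convexity of $L_\B$ gives $\ip{W-\bar W}{\nabla L_\B(W)-\nabla L_\B(\bar W)}\ge0$. Hence
\begin{equation}\label{eq:contract}
\|W(\tau)-\bar W(\tau)\|\le\int_0^\tau\|\nabla\log Z\|\le C\int_0^\tau\sum_{i,j}Q_{ij},
\end{equation}
where the integrands are evaluated along $W$. We first show that
\begin{equation}\label{eq:track}
\|W(\tau)-\bar W(\tau)\|\le C\Bigl(\tau+\frac{\log n}{n}\Bigr)\qquad\text{for } 0\le\tau\le1 .
\end{equation}

Since $\|\dot W\|\le Cn$, there is a constant $\sigma_0\in(0,1]$ such that
$|p_t(\B)-p_t(j)|\le c_0/2$ for $\tau\le\sigma_0/n$.
If all margins are nonnegative at such a time,
then \eqref{eq:flow}, Lemma~\ref{lem:dom} and $\ip{\xi_i}{\xi_k}\ge0$ give
$\dot h_{ij}\ge\|\xi_i\|^2c_0n/2$.
The margins start at zero, so $h_{ij}\ge cn\tau$ on $[0,\sigma_0/n]$.
Lemma~\ref{lem:short} now gives $\sum Q_{ij}\le C\min(n,1/(n\tau))$ on this interval.
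The integral of this bound is $O(n^{-1}\log n)$.

From time $\sigma_0/n$ on, all margins of $\bar W$ are at least $2\eta$, for a constant $\eta>0$.
As long as those of $W$ are at least $\eta$, Lemma~\ref{lem:short} gives $\sum Q_{ij}\le C$,
and \eqref{eq:track} follows from \eqref{eq:contract}.
The margins of $W$ and $\bar W$ then differ by at most $C'(\tau+n^{-1}\log n)$.
This keeps the margins of $W$ strictly above $\eta$.
Indeed, for $\tau\le\eta/(2C')$ the difference is less than $\eta$.
For larger $\tau\le1$ it is bounded, while the margins of $\bar W$ tend to infinity with $n$.
This proves \eqref{eq:track}.
Together with Lemma~\ref{lem:blankflow} it yields \eqref{eq:dir} and \eqref{eq:rates}.

Finally let $n\tau\to\infty$ and $\tau\to0$.
All odds are $O(1/(n\tau))$, so non-peaky alignments have probability $o(1)$ by Lemma~\ref{lem:short}.
By \eqref{eq:rates}, the peaky alignment with peaks $t_1<\dots<t_N$ has weight
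\[ \Bigl(\frac{\|w^*\|^2}{|S|\tau}\Bigr)^N\Bigl(\prod_k\nu(t_k)+o(n^{-N})\Bigr), \]
uniformly in the peaks.
There are $O(n^N)$ such alignments.
Every increasing tuple without adjacent entries defines one,
and tuples with equal or adjacent entries have mass $O(1/n)$ under $\nu^{\otimes N}$.
Normalizing proves the last claim.
\end{proof}

Thus the frames which receive the labels are chosen without regard to the labels.
In Example~\ref{ex:quiet}, the whole target is aligned to silence.

\section{Role of the Ratio $T/N$}

From $\tau\approx1$ on, the target contributes to the gradient at leading order,
and it could pull the peaks to other frames.
We show that this takes a time which is at least a power of $n$, and hence of $T/N$.
First we identify the loss which the model sees in this stage.

\begin{mydef}[Poisson loss]
Let $W^*$ be the matrix with column sum zero and all $v_j=w^*$, and put $U:=W-W^*\log n$.
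For $i\in F$, the rate $\lambda_{ij}=e^{\ip{U_j-U_\B}{\xi_i}}$ is a function of $U$ alone. Define
\[ L_\infty(U):=\Lambda_F-\log Z_\infty,\qquad
\Lambda_F:=\sum_{i\in F,\,j\in V}d_i\lambda_{ij},\qquad
Z_\infty:=\sum_{I_1\le\dots\le I_N}\frac{\prod_k\lambda_{i(I_k),y_k}}{\prod_I N_I!}. \]
Here the $I_k$ are support blocks in temporal order, block $I$ carries $\xi_{i(I)}$,
and $N_I$ is the number of $k$ with $I_k=I$.
\end{mydef}

Then $e^{-L_\infty}$ is the probability that independent Poisson processes with these rates,
running on the support blocks only, spell the target.
In particular $Z_\infty\le\Lambda_F^N/N!$ and $L_\infty\ge0$.

\begin{lemma}\label{lem:poisson}
There is $\rho>0$ such that $\|U\|\le\rho\log n$ implies
\[ |L(W)-L_\infty(U)|+\|\nabla L(W)-\nabla L_\infty(U)\|\le n^{-\kappa/2}. \]
It also implies that support alignments have probability at least $1-n^{-\kappa/2}$ under $q$,
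and that every Viterbi alignment is a support alignment.
\end{lemma}
\begin{proof}
Write $\eps$ for a quantity $n^{-\kappa}e^{C\|U\|}$, where $C$ may increase from line to line but does not depend on $\rho$.
The rates lie between $e^{-C\|U\|}$ and $e^{C\|U\|}$ for $i\in F$,
and are at most $n^{-\gamma}e^{C\|U\|}$ otherwise. Therefore
\[ L_\B=\Lambda_F+O(\eps),\qquad nd_i\,p(j|\xi_i)=d_i\lambda_{ij}1_{i\in F}+O(\eps). \]
By Lemma~\ref{lem:short}, restricting to peaky alignments
removes probability $O(\eps)$ and changes $\log Z$ and each $Q_{ij}$ by $O(\eps)$.
The number of peaky alignments with peaks in given blocks $I_1\le\dots\le I_N$ is $(1+O(1/n))\,n^N/\prod_IN_I!$.
Those which use a non-support block have total weight $O(\eps)$.
Since $Z_\infty\ge ce^{-C\|U\|}$, their probability is $O(\eps)$ too. Hence
\[ \log Z=\log Z_\infty+O(\eps),\qquad
Q_{ij}=\frac{\partial\log Z_\infty}{\partial\log\lambda_{ij}}+O(\eps). \]
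With \eqref{eq:grad} and small $\rho$, this proves the stated bounds.
Finally, a support alignment has weight at least $n^{-N}e^{-C\|U\|}$,
and any other alignment has weight at most $n^{-N}\eps$.
\end{proof}

To move the peaks, $U$ must therefore travel a distance of order $\log n$.
The sublevel sets of $L_\infty$ can be unbounded,
so we need a gradient inequality which holds uniformly at infinity.

We use the structure $\R_{\mathrm{an}}^{\R}$,
the real field with all restricted analytic functions and all real power functions.
It is o-minimal and has the following properties \cite{miller,dries}.
Every definable family of nonempty sets has a definable selection.
Every definable $f:(0,1)\to(0,\infty)$ is $C^1$ near $0$ and satisfies $f(z)\sim bz^r$ as $z\to0$,
for some $b>0$ and $r\in\R$.
Moreover $zf'(z)/f(z)\to r$: the limit exists by o-minimality, and l'H\^opital's rule identifies it.

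\begin{lemma}\label{lem:loj}
For every $A>0$ there are a finite set $\Gamma\subset\R$ and $c>0$ such that
\[ \|\nabla L_\infty(U)\|\ge c\,\dist(L_\infty(U),\Gamma)\qquad\text{whenever } L_\infty(U)\le A . \]
\end{lemma}
\begin{proof}
Use the exponentials of the entries of $U$ as coordinates.
The rates are products of real powers of these coordinates,
and the gradient $\nabla L_\infty$ with respect to $U$ is rational in the rates.
On the sublevel set we have $e^{\Lambda_F-A}\le Z_\infty\le\Lambda_F^N/N!$,
so $Z_\infty$ stays in a compact subset of $(0,\infty)$.
Only a restricted logarithm is needed there.
Hence the sublevel set is definable, and so are $L_\infty$ and $\nabla L_\infty$ on it.

Fix $\ell\in[0,A]$ and put $f:=|L_\infty-\ell|$.
We claim that for some $z\in(0,1)$, all points of the sublevel set with $f<z$ satisfy $\|\nabla L_\infty\|\ge zf$.
Otherwise, definable selection gives a curve $U(z)$ along which
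\[ 0<f<z,\qquad\|\nabla L_\infty\|<zf . \]
Applying the limit above to each coordinate gives $\|zU'(z)\|=O(1)$.
Applying it to $f$ gives $zf'/f\to r\ge1$, since $f<z$.
But the chain rule gives $|zf'|\le\|\nabla L_\infty\|\,\|zU'\|=O(zf)$, a contradiction.

The resulting intervals $(\ell-z,\ell+z)$ cover $[0,A]$.
Let $\Gamma$ be the set of centers of a finite subcover, and $c$ its smallest radius.
\end{proof}

\begin{theorem}\label{thm:poly}
For every target sequence there is $\delta>0$ such that, for all $1\le\tau\le n^\delta$,
\[ \|v_j(\tau)-w^*\log n\|\le C\log(2\tau)\qquad\text{for all } j\in V. \]
At all these times, every Viterbi alignment is a support alignment,
and support alignments have probability at least $1-n^{-\kappa/2}$ under $q$.
\end{theorem}
\begin{proof}
By \eqref{eq:dir}, $U(1)$ is bounded.
By Lemma~\ref{lem:poisson}, $L(W(1))\le A-1$ for a constant $A$.
Let $1\le\bar\tau\le n^{\kappa/2}$, and suppose that $\|U\|\le\rho\log n$ on $[1,\bar\tau]$.
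The errors in Lemma~\ref{lem:poisson} are then at most $1/\bar\tau$.
Since $L$ decreases, we have $L_\infty\le A$ on this interval, and Lemma~\ref{lem:loj} gives
\[ \dist(L,\Gamma)+1/\bar\tau\le C\bigl(\|\nabla L\|+1/\bar\tau\bigr). \]
The times with $\|\nabla L\|\le1/\bar\tau$ contribute at most $1$ to the length of the trajectory.
At all other times,
\[ \|\dot W\|=\frac{-\dot L}{\|\nabla L\|}\le\frac{-2C\dot L}{\dist(L,\Gamma)+1/\bar\tau}. \]
Because $\Gamma$ is finite, it follows that
\[ \|U(\bar\tau)\|\le\|U(1)\|+1+2C\int_0^A\frac{d\ell}{\dist(\ell,\Gamma)+1/\bar\tau}\le C'\log(2\bar\tau). \]
Choose $\delta\le\kappa/2$ with $C'\delta<\rho$.
Then $\|U\|$ cannot reach $\rho\log n$ before time $n^\delta$.
So the bound holds on all of $[1,n^\delta]$, and Lemma~\ref{lem:poisson} gives the claims on alignments.
\end{proof}

The exponent $\delta$ is not explicit.
On the next example the delay can be determined up to a constant factor.
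It shows that a polynomial bound is the best possible in general, and that every exponent occurs.

\begin{example}\label{ex:two}
Fix $\gamma>0$.
Let $V=\{\la,\lb\}$, let the target be $\la\lb$, and let the base sequence be $\xi_1=(1+\gamma,1)$, $\xi_2=(1,0)$.
This is a loud $\la$ followed by a quiet $\lb$.
Here $w^*=(1,0)$ and $F=\{2\}$, so both labels are first aligned to the sound of $\lb$.
\end{example}

\begin{theorem}\label{thm:escape}
In Example~\ref{ex:two}, fix a sufficiently small $\eps>0$.
The first time $\tau^*\ge1$ with $\lambda_{1\la}+\lambda_{1\lb}=\eps$ satisfies $\tau^*=\Theta(n^\gamma)$.
The probability under $q$ that $\la$ starts in its own block is $O(\eps)$ on $[1,\tau^*]$,
and is at least $c\eps$ at $\tau^*$.
\end{theorem}
\begin{proof}
Let $X_j:=e^{-v_j[2]}$, so that $\lambda_{1j}=n^{-\gamma}\lambda_{2j}^{1+\gamma}X_j$.
By \eqref{eq:dir}, $\lambda_{2j}$ and $X_j$ are $\Theta(1)$ at time $1$.
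Consider times in $[1,\tau^*]$ at which the $\lambda_{2j}$ lie in a fixed compact subset of $(0,\infty)$.
By Lemma~\ref{lem:short}, the alignments with zero, one and two runs starting in the first block have total weights
\[ \tfrac12\lambda_{2\la}\lambda_{2\lb},\qquad\lambda_{1\la}\lambda_{2\lb},\qquad\tfrac12\lambda_{1\la}\lambda_{1\lb}, \]
up to factors $1+O(1/n)$.
So $\la$ starts in the first block with probability $\Theta(\lambda_{1\la})$, and
\[ R_{2j}=1-\lambda_{2j}+O(\eps),\quad
R_{1\la}=\lambda_{1\la}\Bigl(\frac2{\lambda_{2\la}}-1+O(\eps)\Bigr),\quad
R_{1\lb}=\lambda_{1\lb}\bigl(-1+O(\eps)\bigr). \]
By \eqref{eq:grad}, the function $\Phi:=\sum_j(\lambda_{2j}-1-\log\lambda_{2j})$ satisfies
\[ \dot\Phi\le-\sum_j(1-\lambda_{2j})^2+O(\eps)\le-c\Phi+O(\eps). \]
Thus the $\lambda_{2j}$ do stay in a fixed compact set,
and after a time bounded independently of $n$ we have $\lambda_{2j}=1+O(\sqrt\eps)$.
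Until then the $X_j$ change by $o(1)$.

From then on, use the time $\sigma=n^{-\gamma}\tau$ and put $X:=X_\la+X_\lb$. By \eqref{eq:grad},
\[ (\log X_\la)'=2X_\la-X_\lb+O(\sqrt\eps)X,\qquad(\log X_\lb)'=X_\la-2X_\lb+O(\sqrt\eps)X . \]
Hence $|(1/X)'|\le3$.
At $\tau^*$ we have $X=\Theta(\eps n^\gamma)$, so $\tau^*\ge cn^\gamma$.
Next, $(\log(X_\la/X_\lb))'\ge X/2\ge c/(1+\sigma)$.
So unless $\tau^*$ comes first, $X_\la\ge X_\lb$ from a bounded value of $\sigma$ on.
After that $(1/X_\la)'\le-1/2$, which can hold only for a bounded range of $\sigma$.
Thus $\tau^*\le Cn^\gamma$.
Since $X_\la/X_\lb$ is increasing, $\lambda_{1\la}(\tau^*)\ge c\eps$.
\end{proof}

\section{Role of the Target Sequence}

In Example~\ref{ex:two}, it is the order of the two labels which pulls one of them away from the support frames.
We now remove this force.
In this section and the next, $V=\{\la\}$ and $y_1^N=(\la)$.
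This is the topology $\B^*\la^+\B^*$ of \cite{zeyer}.
We drop the index $j$ and put
\[ \Lambda:=\sum_id_i\lambda_i,\qquad m:=\sum_id_i\lambda_i\xi_i . \]
By \eqref{eq:grad},
\begin{equation}\label{eq:one}
\frac{d}{d\tau}\log\lambda_i=2\sum_k\ip{\xi_i}{\xi_k}R_k .
\end{equation}

\begin{lemma}\label{lem:expand}
Fix $\tau_0\in(0,1]$.
For all $\tau\ge\tau_0$, $\Lambda$ lies between $\min(\Lambda(\tau_0),1/2)$ and $\max(\Lambda(\tau_0),2)$.
With constants depending on $\tau_0$, we have
$|\Lambda-1|\le Ce^{-c\tau}+C/n$, $Z=\Lambda+O(1/n)$, and
\begin{equation}\label{eq:R}
R_i=d_i\lambda_i\Bigl[\frac1Z-1+\frac{\lambda_i}{n}\Bigl(1+\frac2Z\Bigr)+O(n^{-2})\Bigr].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rates}, the stated interval lies in a compact subset of $(0,\infty)$ which does not depend on $n$.
While $\Lambda$ is in the interval, all odds are $O(1/n)$, and $Z=\Lambda+O(1/n)$.
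Let $\omega(t)$ be the odds at frame $t$, with $\omega(0)=\omega(T+1)=0$.
Summing over the intervals which contain $t$ gives
\[ q_t(\la)=\frac{\omega(t)}{Z}\bigl(1+\omega(t-1)+\omega(t+1)+O(n^{-2})\bigr). \]
Only $O(1)$ frames lie at the ends of blocks, so $Q_i=d_i\lambda_i\bigl(1+2\lambda_i/n+O(n^{-2})\bigr)/Z$.
Subtracting $nd_i\,p(\la|\xi_i)=d_i\lambda_i/(1+\lambda_i/n)$ proves \eqref{eq:R}.
With \eqref{eq:one} we get
\[ \dot\Lambda=2\|m\|^2(1/\Lambda-1)+O(1/n),\qquad\|m\|\,\|w^*\|\ge\ip{m}{w^*}\ge\Lambda . \]
So $\Lambda$ never leaves the interval, and it approaches $1$ as claimed.
\end{proof}

\begin{theorem}\label{thm:forever}
For a single label,
\[ \lim_{n\to\infty}\ \inf_{\tau\ge1}\ q(\text{support alignments})=1 . \]
For large $n$, every Viterbi alignment at every time $\tau\ge1$ is a support alignment.
\end{theorem}
\begin{proof}
Let $\phi:=\sum_{i\notin F}d_i\lambda_i$. It suffices to prove $\sup_{\tau\ge1}\phi\to0$.
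Indeed, $\Lambda\ge c$, support alignments have probability $1-\phi/\Lambda+O(1/n)$,
and a Viterbi alignment has its peak at a frame of largest rate.

Suppose instead that $\phi$ reaches some fixed $\eps\in(0,1/\sum_id_i)$ for infinitely many $n$,
first at time $\tau_n\ge1$.
We follow these trajectories backwards from $\tau_n$.

\emph{Step 1: a limit trajectory with infinite past.}
By \eqref{eq:dir}, $\phi(1)=O(n^{-\gamma})$.
Lemma~\ref{lem:expand} gives $|R_k|\le Ce^{-c\tau}+C/n$,
so $\phi(\tau)\le Cn^{-\gamma}e^{C\tau/n}$ and $\tau_n\ge cn\log n$.
Use the time $\sigma=2(\tau-\tau_n)/n$.
On bounded intervals of $\sigma$ we have $\Lambda=1+O(1/n)$, and $\theta:=n(1-1/Z)$ is bounded.
By \eqref{eq:one} and \eqref{eq:R}, the rates satisfy, up to an error $O(1/n)$,
\begin{equation}\label{eq:slow}
\lambda_i'=\lambda_i\ip{\xi_i}{f},\qquad f:=\sum_kd_k\lambda_k(3\lambda_k-\theta)\xi_k .
\end{equation}
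Along a subsequence, the rates converge uniformly and $\theta$ converges weakly on each bounded interval.
The integral form of \eqref{eq:slow} is affine in $\theta$, so it passes to the limit.
We obtain a solution on $(-\infty,0]$ with $\Lambda\equiv1$, $\phi\le\eps$ and $\phi(0)=\eps$.
The identity $\Lambda'=\ip{m}{f}=0$ forces
\[ \theta=3\sum_kd_k\lambda_k^2\ip{m}{\xi_k}\big/\|m\|^2 . \]
This is a smooth positive function on the compact simplex $\{\lambda\ge0:\Lambda=1\}$,
so \eqref{eq:slow} is an autonomous equation there.
The set $P:=\{i:\lambda_i(\sigma)>0\}$ does not depend on $\sigma$, and $P\not\subseteq F$.

\emph{Step 2: its starting point.}
From $\ip{m}{f}=0$ we get $(\sum_id_i\lambda_i^2)'=\frac23\|f\|^2$.
By LaSalle's principle, every limit point $\lambda^0$ for $\sigma\to-\infty$ has $f=0$.
Let $H:=\{i:\lambda^0_i>0\}$, and consider the subspace $E:=\{(\ip{w}{\xi_i})_{i\in H}:w\in\R^D\}$.
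By a diagonal argument, $\lambda^0$ is a limit of rate vectors $\lambda^{(n)}$ of FFNNs with $n\to\infty$.
These satisfy $(\log\lambda_i^{(n)}-\log n)_{i\in H}\in E$.
Dividing by $\log n$ shows that $E$ contains the constant vectors.
It therefore contains $(\log\lambda^0_i)_{i\in H}$ as well.
So there is $w$ with $\ip{w}{\xi_i}=\log(3\lambda_i^0/\theta)$ on $H$, where $\theta=\theta(\lambda^0)$, and
\[ 0=\ip{w}{f}=\sum_{i\in H}d_i\lambda^0_i(3\lambda_i^0-\theta)\log(3\lambda_i^0/\theta). \]
All terms are nonnegative. Hence $\lambda^0_i=\theta/3=1/\sum_{k\in H}d_k$ on $H$.
There are finitely many such points, and the set of limit points is connected.
Thus $\lambda(\sigma)\to\lambda^0$ as $\sigma\to-\infty$.
By the choice of $\eps$ we have $H\subseteq F$, so $H$ is a proper subset of $P$.

\emph{Step 3: the trajectory cannot leave this point.}
Let $e=\sum_{i\in P}c_i\xi_i$ be the point of least norm in the closed convex set
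\[ \operatorname{conv}\{\xi_i:i\in P\setminus H\}+\operatorname{span}\{\xi_i:i\in H\}, \]
where the $c_i$ with $i\notin H$ are nonnegative and sum to one.
Then $\ip{e}{\xi_i}=0$ on $H$, and $\ip{e}{\xi_i}\ge0$ on $P\setminus H$.
The function $\Psi:=\sum_{i\in P}c_i\log\lambda_i$ tends to $-\infty$ as $\sigma\to-\infty$.
On the other hand,
\[ \Psi'=\ip{e}{f}=\sum_{i\in P\setminus H}d_i\lambda_i(3\lambda_i-\theta)\ip{e}{\xi_i}\le0 \]
for all sufficiently negative $\sigma$, because these $\lambda_i$ tend to zero and $\theta$ has a positive limit.
So $\Psi$ is bounded below as $\sigma\to-\infty$, a contradiction.
\end{proof}

\section{Role of the Input Frequencies}

For one-hot inputs every frame is a support frame, and all input vectors start with equal mass (Example~\ref{ex:onehot}).
The term of order $1/n$ in \eqref{eq:R} breaks this tie.

\begin{theorem}\label{thm:rare}
Consider a single label and one-hot inputs with $d_1<d_i$ for all $i\ne1$.
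For every sufficiently large $n$, as $\tau\to\infty$,
\[ p(\la|\xi_i)\to0\quad\text{for } i\ne1,\qquad\text{while}\quad p(\la|\xi_1)=\Theta(1/n). \]
In particular, with probability tending to one under $q$, the label occupies only frames of the rarest input.
\end{theorem}
\begin{proof}
For $i\ne1$ put $\Delta_i:=1/(d_i\lambda_i)-1/(d_1\lambda_1)$.
Fix a small $\tau_0$.
By \eqref{eq:rates} with $|S|=2$ and $\alpha_i=1$, and by Lemma~\ref{lem:expand}, we have for large $n$
\[ \Delta_i(\tau_0)\ge-C_0\tau_0^2,\qquad\Lambda(\tau)\le C_0/\tau_0\quad\text{for }\tau\ge\tau_0, \]
where $C_0$ does not depend on $\tau_0$.
Consider a time $\tau\ge\tau_0$ at which all $\Delta_i\ge-C_0\tau_0^2$. Then
\[ \frac{d_1\lambda_1}{d_i\lambda_i}=1+d_1\lambda_1\Delta_i\ge1-C_0^2\tau_0 . \]
Since $d_i>d_1$, we can choose $\tau_0$ so small that this implies $\lambda_1\ge(1+c)\lambda_i$ for all $i\ne1$.
As $\Lambda$ is bounded below, so is $\lambda_1-\lambda_i$, by a positive constant.
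Now \eqref{eq:one} and \eqref{eq:R} give
\[ \dot\Delta_i=\frac{2R_1}{d_1\lambda_1}-\frac{2R_i}{d_i\lambda_i}
=\frac2n\Bigl(1+\frac2Z\Bigr)(\lambda_1-\lambda_i)+O(n^{-2})\ge\frac cn . \]
So the lower bounds on the $\Delta_i$ persist, and $\Delta_i\to\infty$.
Thus $\lambda_i\to0$ for $i\ne1$, and $d_1\lambda_1=\Lambda-o(1)$ stays of order one.
\end{proof}

\begin{corollary}
Let $x_\B$ and $x_\la$ be one-hot vectors for silence and speech, and let the input be
\[ x_1^T=(x_\B^{\,kn},\ x_\la^{\,ln},\ x_\B^{\,kn}) \]
with fixed $k,l\ge1$ and large $n$.
If $l<2k$, the trained FFNN emits $\la$ only during speech in the limit $\tau\to\infty$.
If $l>2k$, it emits $\la$ only during silence.
\end{corollary}

\begin{remark}
The input of \cite{zeyer} has $l=2k$ and lies exactly between these two cases.
In both cases the FFNN can get arbitrarily close to zero loss with the time-accurate alignment,
and in both cases the trained model outputs only blank under greedy decoding.
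The error rate therefore hides the difference between a model which locates the word and one which locates its complement.
\end{remark}

\section{Avoiding the Selection by Centering}

The initial choice of frames depends only on the input, so it can be changed without changing the loss.

\begin{corollary}
Let $\xi_i=(b,\zeta_i)$ with $\sum_id_i\zeta_i=0$ and a bias coordinate $b>\max_i\|\zeta_i\|$.
Then every frame is a support frame, and the distribution $\nu$ in Theorem~\ref{thm:first} is uniform.
\end{corollary}
\begin{proof}
All inner products $\ip{\xi_i}{\xi_k}$ are positive.
The vector $(1/b,0)$ has margin one on every $\xi_i$ and is a positive multiple of $\sum_id_i\xi_i$.
By the optimality conditions it equals $w^*$, and it is non-degenerate.
A multiple of $w^*$ solves the stationarity equation for $\tilde w$, so $\alpha_i$ is proportional to $d_i$.
\end{proof}

Centering thus removes the initial preference among frames. The alignments still become peaky.

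\section{Conclusions}

At a high frame rate, the phase in which CTC learns to output blank also chooses the frames for the labels.
For a softmax layer, these are the support vectors of a one-class problem on the input,
weighted by its dual solution.
The target needs at least polynomial time to overturn this choice, and a single label never does.
With one-hot inputs, a single label ends on the rarest input, even if that input is silence.

Our results hold for fixed features, a fixed target and large frame rate.
They do not say how large the frame rate must be in practice.
It remains open whether a similar rule holds when the features are learned,
and whether it accounts for the observed preference of peaks for acoustic landmarks.

\end{document}
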